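# The Price of Relaxing Passivity: A Sharp Logarithmic Law for Multisine Tasks in Passive Linear Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot that must keep working against a load cannot be passive, so recent controllers require passivity only above an energy threshold. This paper determines how much safety must be given up when the environment is passive, linear, time-invariant, of order at most $N$, and initially at rest. Safety is measured by the peak of $\frac12(\text{speed}+\text{force}/z)$, where $z$ is the nominal viscous load. Let the reference velocity be a finite sum of sinusoids, and let $\|V\|_A$ be the sum of the norms of its Fourier coefficients. We prove that the best worst-case peak is $(1+o(1))\|V\|_A\ln N/\pi$. The lower bound holds for every controller that tracks robustly under the nominal load. For fully actuated mechanical systems with a known model, one semi-passive controller with force measurement attains it, with no bound on the environment's parameters or on the contact force. A second controller achieves the same upper bound without force measurement, provided that the environment's impedance is bounded at high frequency and one gain is chosen according to $N$. A logarithmic lower bound also holds for every bounded, uniformly continuous reference whose mean speed exceeds the tracking tolerance. Consequently, no controller with bounded torque can execute such a task and keep the kinetic energy below a fixed level in all passive linear environments.

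**Index Terms**—Converse passivity theorem, fundamental limitation, input saturation, physical interaction, semi-passive control.

## I. Introduction

Passivity gives a safety guarantee that needs no model of the environment: a passive robot coupled to a passive environment never holds more energy than the two had initially. For the same reason, a passive robot eventually stalls when it works against friction. Any persistent task therefore requires passivity to be relaxed. The designer then needs to know what remains of the guarantee, and which relaxation preserves the most.

Passive velocity field control [2] and valve-based energy tanks [3] finance the task from a finite virtual store. Ultimate passivity [4] switches between a nominal and a conservative mode, and barrier methods constrain the kinetic energy directly [5]; see [6] for a review. The starting point of this study is the semi-passive velocity field control of Dang, Honji, and Wada [1], which is passive above an energy threshold and injects energy below it. Their bounds on energy, tracking error, and power flow assume a bound on the external torque, and they leave input saturation and a power valve to future work. In contact, however, the external torque is generated inside the loop. An environment can store the injected energy and return it abruptly.

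Converse passivity theorems address this risk qualitatively. Colgate and Hogan [7] and Khong and van der Schaft [8] showed, for classes of linear robots, that stability with all passive environments forces passivity. Stramigioli [9] constructed, for a given non-passive system, a passive environment that extracts unbounded energy from it. These results do not say how large the robot's own speed or force must become, or whether a nonlinear controller can prevent this. In the positive direction, the Boyd–Doyle inequality [10] bounds peaks in a linear loop by a multiple of its order $N$.

This paper gives matching bounds for passive linear time-invariant environments that start at rest.

1. For multisine tasks, a semi-passive controller with force measurement keeps the peak below $\|V\|_A\ln N/\pi+O(1)$ (Theorem 2). The sensor can be removed under a high-frequency bound on the environment, using a gain that depends on $N$ (Theorem 3).
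2. No controller that executes the task robustly has a smaller leading constant, whether it is nonlinear, time-varying, or hybrid (Theorem 5 and Corollary 1).
3. Logarithmic growth is unavoidable for every bounded, uniformly continuous task whose mean speed exceeds the tolerance (Theorem 4). Under input saturation, it rules out any uniform bound on the kinetic energy (Corollary 2).

Section II sets up the problem, and Section III contains the controllers and proofs. Examples, limitations, and conclusions follow in Sections IV–VI.

***Notations:*** $|\cdot|$ is the Euclidean norm of a column or row, $\|\cdot\|$ is the induced matrix norm, and $\mathbf e_1$ is the first unit vector. For a rational matrix $G$, $\deg G$ is its McMillan degree and $\|G\|_\infty=\sup_{\operatorname{Re}s>0}\|G(s)\|$. The signal $Gu$ is the response to $u$ from zero initial state. A hat denotes the Laplace transform, and $\|u\|_t=\sup_{[0,t]}|u|$.

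## II. Preliminaries

### A. Problem Formulation

As in [1], consider the gravity-compensated system

$$M(q)\dot v+C(q,v)v=\tau+f,\qquad \dot q=v\in\mathbb R^n,\qquad v(0)=0,\tag{1}$$

where $\tau$ is the control and $f$ is the external torque. The matrices $M$ and $C$ are smooth and known, and satisfy

$$0<m_1I\le M\le m_2I,\qquad \|C(q,v)\|\le k_C|v|,\qquad \dot M=C+C^\top .$$

**Definition 1 (Environments).** The class $\mathcal E_N$ consists of the relations $f=-Zv$ in which $Z$ is real rational, $\deg Z\le N$, and $Z$ is positive real, meaning analytic with $Z+Z^*\ge0$ for $\operatorname{Re}s>0$. The subclass $\mathcal E_N^\Omega$ also satisfies $\|Z(i\omega)\|\le\Omega$ for $|\omega|\ge\Omega$.

Thus $\mathcal E_N$ includes lossless structures, arbitrarily stiff springs, and arbitrarily heavy payloads. The task is to follow a velocity $V(t)$ against a nominal viscous load $f=-zv$, with $z>0$.

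**Definition 2 (Task execution).** A controller *executes $V$ with data $(\varepsilon,\delta,T_0)$* if, along every trajectory and for every $T\ge T_0$,

$$|f+zv|\le\delta\ \text{ on }[0,T]\quad\Longrightarrow\quad |v-V|\le\varepsilon\ \text{ on }[T_0,T].\tag{2}$$

It executes $V$ *robustly* if, for each $\varepsilon>0$, this holds for some $\delta>0$ and $T_0$.

Once the load has deviated from nominal by more than $\delta$, nothing is required. The controller may then stop, go limp, or become passive.

**Definition 3 (Worst-case peak).** For a given controller,

$$J_N:=\sup_{Z\in\mathcal E_N}\ \sup_{t\ge0}\ \tfrac12\big(|v(t)|+|f(t)|/z\big),$$

and $J_N^\Omega\le J_N$ is the same supremum over $\mathcal E_N^\Omega$. Solutions are understood to be defined on $[0,\infty)$ with $v,f$ locally bounded. If none exists, the peak is infinite.

**Remark 1.** The usual guarantee under bounded disturbances implies (2). Suppose that $|f|\le\bar f$ on $[0,T]$ gives $|v|\le\bar v$ on $[0,T]$ and $|v-V|\le\varepsilon$ on $[T_0,T]$. Take $\delta=\bar f/3$ and $z=\bar f/(3\bar v)$. Under the premise of (2), $|f|\le\bar f$ as long as $|v|\le2\bar v$. Hence $|v|$ never reaches $2\bar v$, and (2) follows.

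### B. Fundamental Theories

Following [1], we call a closed loop *semi-passive* if it has a storage function $S\ge0$ with $\dot S\le v^\top f$ whenever the kinetic energy exceeds a threshold.

We use standard facts about a positive real $Z$. If it is proper, a minimal realization has a positive definite quadratic storage function. For $\zeta>0$,

$$\|(\zeta I+Z)^{-1}\|_\infty\le1/\zeta,\qquad \|2\zeta(\zeta I+Z)^{-1}-I\|_\infty\le1.\tag{3}$$

Define the wave variables [11] by

$$a=\tfrac12(v-f/z),\qquad b=\tfrac12(v+f/z).$$

Both $|a|$ and $|b|$ are at most $\frac12(|v|+|f|/z)$. If $H$ is real rational with $\|H\|_\infty<1$, then $b=Ha$ is equivalent to $f=-Zv$, where

$$Z=z(I-H)(I+H)^{-1}\tag{4}$$

is positive real and $\deg Z=\deg H$.

**Lemma 1.** The following results are known.

(a) (Spijker [12].) If $F$ is a scalar complex rational function of degree at most $N$ with $|F(i\omega)|\le1$, then $\int_{\mathbb R}|F'(i\omega)|\,d\omega\le2\pi N$.

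(b) (Boyd–Doyle [10]; see [13, Lemma 6] for continuous time.) If $G$ is $n\times n$ real rational with $\deg G\le N$, then $\|Gu\|_t\le n(2N+1)\|G\|_\infty\|u\|_t$.

(c) (Nehari–Page [14].) Let $\sigma_0,\sigma_1,\ldots$ be real rows with $|\sigma_j|\le1$. There is a row function $\psi$ on the unit circle, with $|\psi|\le1$ and real Fourier coefficients, such that $\psi_j=\sigma_j/(\pi(j+1))$ for $j\ge0$.

Part (b) follows from the scalar case applied to $\xi^\top G\mathbf e_j$ for unit vectors $\xi$. In (c), Hilbert's inequality bounds the block Hankel matrix $[\psi_{i+j}]$ by one, and the Nehari–Page theorem supplies a symbol of the same norm. Averaging $\psi(\theta)$ with $\overline{\psi(-\theta)}$ makes all coefficients real.

## III. Main Results

### A. Impedance-Matched Semi-passive Control

A *multisine task* is a real-valued reference

$$V(t)=\sum_{k=1}^Lc_ke^{i\omega_kt},\qquad \|V\|_A:=\sum_{k=1}^L|c_k|,\tag{5}$$

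with distinct real $\omega_k$ and nonzero $c_k\in\mathbb C^n$. Sections III-A to III-C concern such tasks. Put $m=2m_2$, $\lambda_0=-1$, and $\lambda_k=i\omega_k$ for $k\ge1$. Define the scalar impedance $X$ by

$$\frac1{X(s)}=\frac1{(L+1)m}\sum_{k=0}^L\frac1{s-\lambda_k}.\tag{6}$$

Then $X$ is positive real, has degree $L+1$, and vanishes at each $i\omega_k$. The term $k=0$ makes the real part of (6) positive in the closed right half-plane, so $X$ has no finite pole there. Hence $X(s)=ms+X_0(s)$, with $X_0$ proper, stable, and positive real.

Choose a damping $\zeta>0$ and set $w=(z+\zeta)V$. **Controller I** measures $f$:

$$\tau=Cv-f+m^{-1}M\,(f+w-\zeta v-X_0v).\tag{7}$$

It produces the closed loop

$$(\zeta+X)v=f+w.\tag{8}$$

**Controller II** measures only $q$ and $v$. It has a virtual velocity $u$, with $u(0)=0$, and a gain $\gamma\ge\zeta$:

$$\tau=-\gamma(v-u)-X_0v,\qquad (mI-M)\dot u-C(q,v)u=\gamma(v-u)-\zeta u+w.\tag{9}$$

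**Remark 2.** The ingredients are classical: an internal model [15] in (6), impedance matching [11] when $\zeta=z$, and a virtual coupling [16] in (9). The virtual body has inertia $mI-M(q)$, so the coupled pair has constant total inertia.

### B. Passivity and Task Execution

**Theorem 1.** Both controllers are semi-passive. Moreover, if

$$\varepsilon>\frac{n(2L+3)\,\delta}{z+\zeta},\tag{10}$$

then Controller I executes $V$ with data $(\varepsilon,\delta,T_0)$ for some $T_0$. In particular, it executes $V$ robustly.

*Proof:* Let $S_0$ be the storage function of $X_0I$. For Controller II, take

$$S=\tfrac12v^\top Mv+\tfrac12u^\top(mI-M)u+S_0.$$

Using $\dot M=C+C^\top$ and $\gamma\ge\zeta$,

$$\dot S\le v^\top f+u^\top w-\zeta|u|^2-\gamma|v-u|^2\le v^\top f+\frac{|w|^2}{4\zeta}-\frac\zeta2\Big|v-\frac w{2\zeta}\Big|^2.\tag{11}$$

For Controller I, the same holds with $u$ replaced by $v$. Thus $\dot S\le v^\top f$ whenever $|v|\ge3\sup|w|/(2\zeta)$, which holds above a kinetic energy threshold.

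Now let $d=f+zv$ and $Y_0=(z+\zeta+X)^{-1}$. From (8),

$$v-V=Y_0(w+d)-V=-Y_0XV+Y_0d.\tag{12}$$

The zeros of $X$ cancel the poles of $\hat V$, so the first term decays exponentially. If $|d|\le\delta$, then (3) and Lemma 1(b) bound the second term by the right side of (10). ∎

For $\zeta=z$, the injected power in (11) is at most $z|V|^2$, which is the power absorbed by the nominal load along the reference.

### C. Peak Boundedness Analysis

The next lemma replaces the factor $N$ in Lemma 1(b) by $\ln N$ for sinusoidal inputs. Its integration by parts is the device of LeVeque and Trefethen [17]. The constant $1/\pi$ is the one in Landau's bound for partial sums of bounded power series [18].

**Lemma 2.** Let $H$ be rational with $\deg H\le N$, $N\ge1$, and $\|H\|_\infty\le1$. Its response to $ce^{i\omega t}$ has norm at most $(\frac1\pi\ln N+3)|c|$ at all times.

*Proof:* Take $|c|=1$, a unit vector $\xi$, and $t>0$, and put $F(s)=\xi^*H(i\omega+s/t)c$. Up to the factor $e^{i\omega t}$, the $\xi$-component of the response is

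$$\frac1{2\pi i}\int F(s)\frac{e^s}{s}\,ds.$$

The path follows the imaginary axis, with $[-i,i]$ replaced by the right unit semicircle. The semicircle contributes at most $e/2$. The segments $1\le|s|\le N$ contribute at most $\frac1\pi\ln N$. On $|s|\ge N$, integration by parts and Lemma 1(a) give at most

$$\frac1{2\pi}\Big(\frac4N+\frac1N\int_{\mathbb R}|F'(iy)|\,dy\Big)\le\frac2\pi+1 .$$

Finally, $e/2+2/\pi+1<3$. ∎

**Theorem 2.** For a multisine task and every $N\ge1$, Controller I satisfies $J_N\le B_N$, where

$$B_N=\frac{(z+\zeta)^2}{4z\zeta}\left[\|V\|_A\Big(\frac{\ln(N+n(L+1))}\pi+3\Big)+\sup|V|\right]+\frac{z+\zeta}{2z}\Big((L+1)\sum_k|c_k|^2\Big)^{1/2}.$$

For $\zeta=z$, this is $\|V\|_A\ln N/\pi+O(1)$.

*Proof:* Let $Y=((\zeta+X)I+Z)^{-1}$ and $H=2\zeta Y-I$. By (3), $\|H\|_\infty\le1$, and $\deg H\le N+n(L+1)$. With $y=Xv$, (8) gives

$$v=\frac{z+\zeta}{2\zeta}(HV+V),\qquad f=\frac{z+\zeta}2(HV-V)+y .$$

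Lemma 2 bounds $HV$, so it remains to prove

$$|y(t)|\le(z+\zeta)\Big((L+1)\sum_k|c_k|^2\Big)^{1/2}.\tag{13}$$

We show that $y$ is a free motion of a passive system. First let $Z$ be proper. Set $c_0=0$, and for $0\le k\le L$ define

$$\dot\xi_k=\lambda_k\xi_k-\frac{\zeta y+Zy}{(L+1)m},\qquad \xi_k(0)=(z+\zeta)c_k .$$

Since $\hat y=XY\hat w$, we have $\sum_k\hat\xi_k=\hat w-X^{-1}(\zeta I+Z)\hat y=\hat y$. Therefore

$$\frac{(L+1)m}2\,\frac d{dt}\sum_k|\xi_k|^2\le-y^\top(\zeta y+Zy).$$

By passivity of $Z$, the integral of the right side over $[0,t]$ is nonpositive. Thus $\sum_k|\xi_k|^2$ never exceeds its initial value, and Cauchy–Schwarz gives (13).

If $Z$ is improper, apply this to the proper positive real matrix $Z(s/(1+\eta s))$ and let $\eta\downarrow0$. The transforms $\hat y$ converge pointwise on $\operatorname{Re}s>0$, so (13) passes to the limit by weak-$*$ compactness in $L^\infty$. ∎

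**Theorem 3.** Consider a multisine task, $\Omega>0$, and $\varepsilon,\delta$ satisfying (10). There are $\Gamma$ and $T_0$, independent of $N$, such that Controller II with

$$\gamma\ge\Gamma N(1+\ln N)^3$$

executes $V$ with data $(\varepsilon,\delta,T_0)$ and satisfies $J_N^\Omega\le B_N+1$.

*Proof:* Write $\ell=1+\ln N$ and $x=v-u$, and fix $0<\eta\le\min\{1,z\}$. The constants $K_i\ge1$ below do not depend on $N$, $Z$, $\gamma$, or $t$. For $Z\in\mathcal E_N^\Omega$, solutions are global because the total storage grows at most linearly, by (11).

*Step 1: Error equations.* Adding (1) to the second equation of (9) yields

$$(\zeta+X)v=f+w+\dot r_1+r_2,\qquad r_1=(mI-M)x,\quad r_2=(\zeta I+C^\top)x.\tag{14}$$

Also, $\dot x=-\gamma[M^{-1}+(mI-M)^{-1}]x+r_0$, where

$$r_0=M^{-1}(f-X_0v-Cv)-(mI-M)^{-1}(Cu-\zeta u+w).$$

Since $x(0)=0$ and $x^\top\dot x\le-\gamma|x|^2/m_2+|x||r_0|$, we obtain

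$$\|x\|_t\le m_2\|r_0\|_t/\gamma.\tag{15}$$

*Step 2: Comparison with Controller I.* Let $(v_*,f_*)$ solve (8) in the same environment. By (14),

$$v-v_*=Y(\dot r_1+r_2),\qquad f-f_*=-ZY(\dot r_1+r_2).$$

For $|\omega|\ge\max\{1,\Omega,2(\zeta+\|X_0\|_\infty+\Omega)/m\}$, we have $\|Y(i\omega)\|\le2/(m|\omega|)$ and $\|Z(i\omega)\|\le\Omega$. At lower frequencies, use $\|Y\|_\infty\le1/\zeta$ and $ZY=I-(\zeta+X)Y$.

It follows that $Y$, $sY$, $ZY$, and $sZY$ are stable, with $H^\infty$ norms bounded independently of $N$ and $Z$. Their degrees are $O(N)$. By Theorem 2, $v_*$ and $f_*$ are $O(\ell)$. Lemma 1(b) therefore gives

$$D_t:=\|v-v_*\|_t+\|f-f_*\|_t\le K_1N\|x\|_t(\ell+D_t).$$

*Step 3: Closing the estimate.* Put $\bar x=\eta/(2K_1N\ell)$. As long as $\|x\|_t\le\bar x$, the last inequality gives $D_t\le\eta$, and hence $\|r_0\|_t\le K_2\ell^2$. Take $\Gamma\ge\max\{\zeta,4m_2K_1K_2/\eta\}$. Then (15) gives $\|x\|_t\le\bar x/2$. By continuity, $|x|$ never reaches $\bar x$. Thus $D_t\le\eta$ for all $t$, and $J_N^\Omega\le B_N+1$.

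*Step 4: Task execution.* Suppose that $d=f+zv$ satisfies $|d|\le\delta$ on $[0,T]$. Repeat Steps 2 and 3 on $[0,T]$ with $Z=zI$, $v_*=Y_0(w+d)$, and $f_*=d-zv_*$, enlarging $\Gamma$ if necessary. These comparison signals are bounded independently of $T$, so $|v-v_*|\le\eta$. Choose $\eta$ smaller than the slack in (10) and apply (12) to $v_*$. ∎

### D. Fundamental Limitation

A controller may abandon its task as soon as the load looks unusual. A lower bound for all controllers therefore needs an environment that imitates the nominal damper until it is too late to react. We construct one that stores the outgoing wave during $[0,T]$ and returns it as a focused pulse near time $2T$.

The focusing is the familiar principle of pulse compression. Fourier constructions of linear systems that imitate dissipation for a finite time appear in [19]. Here we also need to control the order and the error over an infinite horizon.

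For an integer $\nu\ge3$, let $p=\lceil4\ln\nu\rceil+5$. Let $\chi$ be the $p$-fold convolution of the uniform density on $[0,1/p]$. It is a probability density on $[0,1]$.

**Lemma 3.** Let $g_j$, $|j|<\nu$, be real rows or scalars with $|\sum_jg_je^{ij\theta}|\le\vartheta\le1$ for all $\theta$. Put $g(t)=\sum_jg_j\chi(t-j)$. There is a stable, strictly proper, real rational $\hat h$ with

$$\deg\hat h\le2p^2\nu+1,\qquad \int_0^\infty|h(t)-g(2\nu-t)|\,dt\le\nu^{-2},\qquad \|\hat h\|_\infty\le\vartheta+\nu^{-2}.$$

*Proof:* The function $k(t)=g(2\nu-t)$ is supported in $[\nu,3\nu]$. Since $|g_j|\le1$, we have $\int|k|\le2\nu$. Let $\varphi(t)=e^{t/\nu}k(t)$. From $\hat\chi(s)=(p(1-e^{-s/p})/s)^p$, we obtain

$$|\hat\varphi(i\omega)|\le2\nu e^3(2p/|\omega|)^p .$$

Let $\varphi_P$ be the periodization of $\varphi$ with period $P=p\nu$, and let $Q$ be its Fourier sum over the indices $|l|\le p^2\nu$. Then

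$$\sup|\varphi_P-Q|\le\frac{4\nu e^3}P\sum_{l>p^2\nu}\Big(\frac{p^2\nu}{\pi l}\Big)^p\le5e^3\nu\,\pi^{-p}.$$

Set $h(t)=e^{-t/\nu}Q(t)$, whose transform has the stated degree. For $t\ge0$,

$$e^{-t/\nu}\varphi_P(t)=\sum_{l\ge0}e^{-lp}k(t-lP).$$

Consequently,

$$\int_0^\infty|h-k|\le5e^3\nu^2\pi^{-p}+3\nu e^{-p}\le(5e^3+3)e^{-5}\nu^{-2}\le\nu^{-2}.$$

The norm bound follows from $|\hat k(i\omega)|\le\vartheta$ and the maximum principle. ∎

**Lemma 4.** Let a controller execute $V$ with data $(\varepsilon,\delta,T_0)$, and let $T\ge T_1:=T_0+1$. Let $G$ and $h$ be integrable row functions, with $G=0$ outside $[-T,T]$ and

$$\int_0^\infty|h(t)-G(2T-t)|\,dt+\int_0^{T_1}|G|\le\kappa .$$

Consider a trajectory with $b=\mathbf e_1(h*a)$ and $\|a\|_{2T}\le\Lambda$, where $2z\kappa\Lambda\le\delta$. Then, for $0\le\theta\le1$, the first component of $b$ satisfies

$$b_1(2T-\theta)\ge\int_{T_1}^T\big[G(t)V(t-\theta)-(\varepsilon+\kappa\Lambda)|G(t)|\big]dt-\kappa\Lambda.\tag{16}$$

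*Proof:* Since $G(2T-t)=0$ for $t<T$, we have $|b|\le\kappa\Lambda$ on $[0,T]$. Thus $|f+zv|=2z|b|\le\delta$ there. By (2) and $a=v-b$,

$$|a-V|\le\varepsilon+\kappa\Lambda\quad\text{on }[T_0,T].$$

In the convolution defining $b_1(2T-\theta)$, replace $h$ by $G(2T-\cdot)$. This gives $\int_\theta^TG(t)a(t-\theta)\,dt$. The replacement and the removal of $[\theta,T_1]$ together cost at most $\kappa\Lambda$. On the remaining interval, $t-\theta\in[T_0,T]$, and (16) follows. ∎

The right side of (16) does not depend on what the controller does after time $T$.

**Theorem 4.** Let $V$ be bounded and uniformly continuous, with

$$\mu:=\liminf_{T\to\infty}\frac1T\int_0^T|V|\,dt>\varepsilon .$$

There are environments $Z_N\in\mathcal E_N$ in which every controller executing $V$ with data $(\varepsilon,\delta,T_0)$ has

$$\sup_t\tfrac12\big(|v|+|f|/z\big)\ge\Big(\frac{\mu-\varepsilon}\pi-o(1)\Big)\ln N .$$

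Neither $Z_N$ nor the term $o(1)$ depends on the controller.

*Proof:* Fix $\vartheta\in(0,1)$ and $0<\eta<(\mu-\varepsilon)/3$. Choose $\Delta\in(0,1]$ such that $|V(t)-V(t')|\le\eta$ whenever $|t-t'|\le\Delta$. Let $j_0=\lceil T_1/\Delta\rceil$. Put $\sigma_j=0$ for $j<j_0$. For $j\ge j_0$, choose a unit row $\sigma_j$ with $\sigma_jV(j\Delta)=|V(j\Delta)|$.

Let $\nu$ be the largest integer with $2p^2\nu+1\le N$. Then $\ln\nu\sim\ln N$ and $N=O(\nu\ln^2\nu)$. With $\psi$ from Lemma 1(c), define

$$g_j=\vartheta(1-|j|/\nu)\psi_j .$$

Fejér means do not increase the supremum norm, so Lemma 3 applies. Put

$$T=\nu\Delta,\qquad G(t)=\Delta^{-1}g(t/\Delta),\qquad h_\Delta(t)=\Delta^{-1}h(t/\Delta).$$

For large $N$, the matrix $H=\mathbf e_1\hat h_\Delta$ has norm at most $\vartheta+\nu^{-2}<1$. By (4), it defines an environment in $\mathcal E_N$.

If $\|a\|_{2T}>\nu^{3/2}$, the claimed bound already holds. Otherwise, apply Lemma 4 with $\kappa=\nu^{-2}$ and $\Lambda=\nu^{3/2}$, noting that $G=0$ on $[0,T_1]$. For $0\le\theta\le\Delta$,

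$$b_1(2T-\theta)\ge\frac\vartheta\pi\sum_{j=j_0}^{\nu-1}\frac{1-j/\nu}{j+1}\big(|V(j\Delta)|-\eta-\varepsilon-\nu^{-1/2}\big)-\nu^{-1/2}.$$

The weights are decreasing and sum to $\ln\nu+O(1)$. The averages of $|V(j\Delta)|$ have lower limit at least $\mu-\eta$, so the partial sums of $|V(j\Delta)|-(\mu-2\eta)$ are bounded below. Summation by parts gives

$$b_1(t)\ge\frac\vartheta\pi(\mu-\varepsilon-3\eta)\ln\nu-O(1)\qquad\text{for }t\in[2T-\Delta,2T].\tag{17}$$

All constants are independent of the controller. Letting $\vartheta\uparrow1$ and $\eta\downarrow0$ sufficiently slowly with $N$ proves the claim. ∎

For a multisine task, the environment can do better by focusing each frequency separately.

**Theorem 5.** Let $V$ be a multisine task and $\Omega\ge\Omega_0:=\max\{2z,\,1+\max_k|\omega_k|\}$. There are environments $Z_N\in\mathcal E_N^\Omega$ in which every controller executing $V$ with data $(\varepsilon,\delta,T_0)$ has

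$$\sup_t\tfrac12\big(|v|+|f|/z\big)\ge\Big(\frac{\|V\|_A-L\varepsilon}\pi-o(1)\Big)\ln N .$$

Neither $Z_N$ nor the term $o(1)$ depends on the controller.

*Proof:* Fix $\vartheta\in(0,1)$, and let $\nu$ be the largest integer with $L(2p^2\nu+1)\le N$. Apply Lemma 3 to the scalars

$$g_0=0,\qquad g_j=\frac{\vartheta(1-|j|/\nu)}{\pi j}\quad(j\ne0).$$

This is permitted because $\sum_{j\ne0}e^{ij\theta}/(\pi j)=i(\pi-\theta)/\pi$ on $(0,2\pi)$. We have $g\ge0$ on $[0,\nu]$, and

$$I_\nu:=\int_0^\nu g=\frac\vartheta\pi\ln\nu+O(1).$$

The row $U(t)=\sum_ke^{-i\omega_kt}c_k^*/|c_k|$ is real and satisfies $|U|\le L$. The trigonometric sum $UV$ has constant term $\|V\|_A$. For $\Delta>0$, put $T=\nu\Delta$ and

$$G(t)=\Delta^{-1}g(t/\Delta)U(t),\qquad h_\Delta(t)=\Delta^{-1}h(t/\Delta)U(2T-t).$$

Then $\int_0^\infty|h_\Delta(t)-G(2T-t)|\,dt\le L\nu^{-2}$, and

$$\hat h_\Delta(s)=\sum_k\hat h\big(\Delta(s-i\omega_k)\big)e^{-2i\omega_kT}c_k^*/|c_k|$$

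has degree at most $N$. Keep $\nu$ fixed and let $\Delta\to\infty$. The following hold.

- $\limsup\|\hat h_\Delta\|_\infty\le\vartheta+\nu^{-2}$, because $\hat h$ is strictly proper and the $\omega_k$ are distinct.
- $\hat h_\Delta(i\omega)\to0$ uniformly on $|\omega|\ge\Omega_0$.
- $\int_0^{T_1}|G|\to0$.
- $\int_{T_1}^TGV\to\|V\|_AI_\nu$, by the Riemann–Lebesgue lemma.

For large $N$, choose $\Delta$ so large that $H=\mathbf e_1\hat h_\Delta$ satisfies $\|H\|_\infty<1$ and $\|H(i\omega)\|\le1/3$ on $|\omega|\ge\Omega_0$, and that the last two limits hold within $\nu^{-2}$. Then (4) gives $\|Z(i\omega)\|\le2z$ on $|\omega|\ge\Omega_0$, so $Z\in\mathcal E_N^\Omega$.

If $\|a\|_{2T}>\nu$, we are done. Otherwise, Lemma 4 with $\kappa=2L\nu^{-2}$, $\Lambda=\nu$, and $\theta=0$ gives

$$b_1(2T)\ge(\|V\|_A-L\varepsilon)I_\nu-O(1).$$

Since $\ln\nu\sim\ln N$ and $\vartheta<1$ is arbitrary, the result follows. ∎

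### E. Optimal Peak, Power Flow, and Input Saturation

**Corollary 1 (Logarithmic law).** Let $V$ be a multisine task.

(a) Every controller that executes $V$ robustly satisfies

$$\liminf_{N\to\infty}\frac{J_N}{\ln N}\ge\frac{\|V\|_A}{\pi}.$$

Controller I with $\zeta=z$ executes $V$ robustly, and for it $J_N/\ln N\to\|V\|_A/\pi$.

(b) Fix $\Omega\ge\Omega_0$, $0<\varepsilon<\|V\|_A/L$, any $\delta>0$, and a sufficiently large $T_0$. The infimum of $J_N^\Omega$ over controllers executing $V$ with these data is $\Theta(\ln N)$, with or without force measurement. If also $\delta<2z\varepsilon/(n(2L+3))$, both infima lie between

$$\frac{\|V\|_A-L\varepsilon-o(1)}\pi\ln N\qquad\text{and}\qquad\frac{\|V\|_A}\pi\ln N+O(1).$$

*Proof:* For (a), let $\varepsilon\downarrow0$ in Theorem 5, and apply Theorems 1 and 2. For (b), combine Theorems 3 and 5, taking $\zeta$ large enough for (10). Under the additional condition on $\delta$, the choice $\zeta=z$ suffices. ∎

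**Remark 3.** The peak also bounds power flow and kinetic energy:

$$|v^\top f|\le zJ_N^2,\qquad \tfrac12v^\top Mv\le2m_2J_N^2 .$$

Under Theorem 2, and likewise under Theorem 3 on $\mathcal E_N^\Omega$, both are $O(\ln^2N)$ at all times. These estimates need no assumed bound on the external torque.

**Corollary 2 (Input saturation).** Let $V$ and $\varepsilon$ be as in Theorem 4. Suppose that a controller with $|\tau|\le\bar\tau$ executes $V$ with data $(\varepsilon,\delta,T_0)$. There is $c>0$ such that, for all large $N$, some environment in $\mathcal E_N$ produces

$$\sup_t\tfrac12v^\top Mv\ge c\ln N .$$

If $C=0$, the right side can be replaced by $c\ln^2N$.

*Proof:* Use the environment in the proof of Theorem 4, with $\vartheta=1/2$ and a fixed $\eta$. Let $\bar v=\sup|v|$. We may assume that $\bar v\le\ln\nu$.

Since $a=(I+H)^{-1}v$ and $\|(I+H)^{-1}\|_\infty\le3$, Lemma 1(b) gives $|a|\le3n(2N+1)\ln\nu\le\nu^{3/2}$ for large $N$. Hence (17) holds, and $b_1\ge c'\ln N$ on an interval of fixed length $\Delta$, for some $c'>0$. From (1),

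$$2zb=zv+\frac d{dt}(Mv)-C^\top v-\tau .$$

Integration over that interval yields

$$2zc'\Delta\ln N\le2m_2\bar v+\Delta(z\bar v+k_C\bar v^2+\bar\tau).$$

This proves the first claim. Setting $k_C=0$ proves the second. ∎

**Remark 4.** Corollary 2 applies whatever tanks, valves, barrier functions, or emergency stops the controller contains. Persistent execution, bounded torque, and a fixed energy band cannot all be guaranteed against every passive linear environment. This is consistent with [1], because the environments above eventually violate any prescribed bound on speed and torque together.

## IV. Analytical Examples

### A. Circular Task

Consider the two-link manipulator of [1], for which $m_2=2.25$ is valid, with the joint-space circle

$$V=v_0[\cos\omega t\ \ \sin\omega t]^\top,\qquad\omega\ne0.$$

Here $L=2$, $\|V\|_A=\sqrt2\,v_0$, and

$$X(s)=\frac{13.5\,(s+1)(s^2+\omega^2)}{3s^2+2s+\omega^2}.$$

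For $\zeta=z$, Theorem 2 gives

$$J_N\le\Big(\frac{\sqrt2}{\pi}\ln(N+6)+3\sqrt2+1+\sqrt3\Big)v_0 .$$

| Order $N$ | $10$ | $10^3$ | $10^6$ |
|---|---|---|---|
| Guaranteed bound on $J_N/v_0$ | 8.3 | 10.1 | 13.2 |

These values hold for every $z$ and $\omega$ and for all environment parameters. By Corollary 1, no controller that executes this task robustly improves the coefficient $\sqrt2/\pi$.

### B. An Aperiodic Task

The logarithmic upper bound requires some structure in the task. Let $\rho_j=\pm1$ be the Rudin–Shapiro sequence, which satisfies $|\sum_{j<\nu}\rho_je^{ij\theta}|\le5\sqrt\nu$ [20]. Put

$$V(t)=\rho_j\sin^2(\pi t)\,\mathbf e_1\quad\text{on }[j,j+1].$$

Take $g_j=\rho_j\mathbf e_1^\top/(20\sqrt\nu)$ for $\lceil T_1\rceil\le j<\nu$, and $g_j=0$ otherwise. Lemma 3 applies with $\vartheta=1/2$. Moreover,

$$\int\chi(t)\sin^2(\pi t)\,dt=\frac12+\frac12\Big(\frac{\sin(\pi/p)}{\pi/p}\Big)^p\ge\frac12 .$$

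For $\varepsilon<1/2$ and large $\nu$, Lemma 4 with $T=\Lambda=\nu$ shows that either $\|a\|_{2T}>\nu$ or $b_1(2T)\ge c\sqrt\nu$. Every controller executing this task with such an $\varepsilon$ therefore has $J_N\ge c'\sqrt N/\ln N$ for large $N$.

## V. Discussion and Limitation

For multisine tasks, the loss of safety against passive linear environments is unbounded in $N$, as the converse passivity theorems suggest. However, it grows only logarithmically, and nonlinear supervision cannot improve the leading constant of a matched linear impedance.

The restriction to linear time-invariant environments matters. A passive environment with a clock and one tank can act as the nominal damper on $[0,T]$ and store energy proportional to $T$. Since $v^\top f=z(|b|^2-|a|^2)$, it can then impose $|b|$ of order $\sqrt T$ for one time unit. This is essentially the mechanism of [9], and it excludes a bound in terms of order alone. The upper bounds here do not cover unilateral contact or active human input, and they require linearity in the coordinates of (1).

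Both controllers use the exact model in continuous time. Controller II also needs $N$ and $\Omega$ to select its gain, and whether one fixed-gain sensorless controller is optimal for all $N$ is not settled. The constant $\|V\|_A/\pi$ is exact for robust execution, while for an arbitrary prescribed margin $\delta$ only the order $\ln N$ is determined. Finally, the extremal environments are finely tuned, may act slowly, and need not be reciprocal when $n>1$. They limit what can be guaranteed and are not models of typical contact.

## VI. Conclusion

For robust execution of multisine tasks against passive linear environments of order $N$ initially at rest, the optimal worst-case peak of speed and force is asymptotically $\|V\|_A\ln N/\pi$. A semi-passive controller with force measurement attains it. A sensorless controller with an $N$-dependent gain achieves the same upper bound when the high-frequency impedance is bounded. With saturated actuators, the persistent tasks of Theorem 4 admit no kinetic energy bound that is uniform over all orders. The optimal growth for general aperiodic tasks and the treatment of unilateral contact remain open.
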